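# Wigner–Dyson statistics under $o(N)$ arbitrary linear constraints on the characteristic polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider invariant ensembles of $N\times N$ random matrices, with eigenvalues ranging over the whole real line, whose weight is an arbitrary function of $k$ linear functionals of the characteristic polynomial. They include the maximum-entropy ensembles of the Tsallis, Rényi, Abe and Kaniadakis entropies with such constraints. For every fixed Dyson index $\beta>0$ and $k=o(N)$, we prove that the joint distribution of consecutive spacing ratios, averaged over the spectrum, has the same limit as in the Gaussian ensemble. Apart from normalizability, nothing is assumed about the weight, the functionals or the level density. The conclusion can fail when $k$ is proportional to $N$, when one quadratic functional is allowed, or when the matrices are required to be positive.

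## 1. Introduction

Balian [1] obtained the Gaussian ensembles by maximizing the Shannon entropy at a fixed mean value of $\operatorname{Tr}H^2$. Their levels obey Wigner–Dyson statistics, as those of chaotic systems do. To describe mixed regular-chaotic dynamics by the same principle, one can change the entropy or add constraints. The Tsallis entropy was used in [2,3]. Abul-Magd [4] used the Kaniadakis entropy and obtained an intermediate spacing law for $2\times2$ matrices, while doubting that any basis-independent model could describe nearly integrable systems. This raises the question of what basis-independent information can change the local statistics of a large matrix.

Universality is known for weights $\exp(-N\operatorname{Tr}V(H))$ with a fixed, suitably regular potential [5,6]. A spectrally averaged form follows from [7,8]. The ensemble with $\operatorname{Tr}H^2$ fixed was treated in [9]. Akemann and Vernizzi [10] treated a fixed $\operatorname{Tr}H^{2p}$ and expected the same result for general potentials. The limiting process satisfies the Dobrushin–Lanford–Ruelle equations [11], and has recently been characterized by them [12,13] and by loop equations [14]. Applications of these characterizations use an energy bound, a variance bound or a local law as input.

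In the invariant ensembles of these works, the weight depends on sums $\sum_jV(x_j)$, which exert a smooth force on the levels. Here it depends on arbitrary linear functionals $\ell(P)$ of $P(z)=\det(z-H)$. Since
$$\partial\ell(P)/\partial x_j=-\ell\big(P/(z-x_j)\big),$$
the force exerted by one such constraint at a given spectrum can be any vector. There is no potential or equilibrium density to start from. We show that $o(N)$ such constraints nevertheless leave the local statistics unchanged. The proof compares a spectrum with those obtained by letting one or two levels jump across the others.

## 2. Ensembles constrained through the characteristic polynomial

In this section we state the theorem and show that its main hypotheses are needed. Let $\ell_1,\dots,\ell_k$ be real linear functionals on the polynomials of degree at most $N$. Consider a probability density on $x_1<\dots<x_N$ of the form
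$$f\big(\ell_1(P),\dots,\ell_k(P)\big)\,\Delta(x)^\beta,\qquad P(z)=\prod_j(z-x_j),\quad \Delta(x)=\prod_{i<j}(x_j-x_i),\tag{1}$$
where $f\ge0$ is measurable. For $\beta=1,2,4$ this is the eigenvalue density of an orthogonal, unitary or symplectic ensemble.

The stationarity equation for each entropy considered in [4] makes the matrix density a function of the constrained quantities. It therefore leads to (1) whenever these quantities are functions of the $\ell_a(P)$. Examples are:

- secular coefficients $S_m=\operatorname{Tr}\Lambda^mH$ of any orders $m$;
- values of $P$ and its derivatives at real or complex points, and hence traces of resolvents;
- the first $k$ traces, by Newton's identities.

For $\beta=1$, $\Delta\,dx$ is Lebesgue measure on the coefficients of $P$. Then (1) is an arbitrary mixture of uniform measures on parallel hyperbolic slices, in the sense of [15].

As there need be no level density, we use the spacing ratios of [16]. Put $g_i=x_{i+1}-x_i$ and $R_i=g_{i+1}/g_i$.

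**Theorem 1.** *Fix $\beta>0$. For each $N$ take any density (1), with $k/N\to0$. For every $m$ and every bounded continuous $\varphi$ on $(0,\infty)^m$,*
$$\frac1N\sum_{i=1}^{N-m-1}\varphi(R_i,\dots,R_{i+m-1})\longrightarrow Q_\beta(\varphi)\quad\text{in probability},$$
*where the probability law $Q_\beta$ depends only on $\beta$.*

The Gaussian ensemble has the form (1) with $k=2$. Hence $Q_\beta$ is its limiting law of ratios, the Wigner–Dyson law.

**Proposition 2.** *The conclusion can fail in each of the following cases:*

*(a) $k\ge\alpha N$ for a fixed $\alpha>0$;*

*(b) the weight depends on one quadratic functional of $P$;*

*(c) $\beta=k=1$ and the density is restricted to $x_1>0$.*

*Proof.* (a) Let $m=\lfloor\min(k,N)/2\rfloor$. Take a spectrum made of the integers $1,\dots,m$, each repeated at least twice. Let $f$ be supported in a small neighbourhood of its first $2m$ traces. The trace of $\prod_{a\le m}(H-a)^2$ forces all levels close to these integers, and the traces of the Lagrange interpolation polynomials fix the multiplicities. Thus $m-1$ ratios are as large as we please.

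(b) Given distinct $y_1,\dots,y_N$, the weight $\exp(-M\sum_jP(y_j)^2)$ concentrates on the spectrum $y$ as $M\to\infty$.

(c) Take the weight $\exp(-\sum_mq^{-m^2}S_m)$. The variables $q^{-m^2}S_m$ are independent exponentials, conditioned on $P$ having real roots. Let $q\to0$ with $N$ fixed. The $m$th term of $P$ dominates at $z=q^{2m}$, so the condition has probability tending to one. The $m$th largest root is of order $q^{2m-1}$, and all ratios diverge. ∎

The next three sections prove Theorem 1. Constants may depend on $\beta$.

## 3. Displacement of a level

In this section we move one or two levels and restore the constraints exactly, by a small adjustment of many others.

Mark each level independently with probability $\varepsilon$. A marked level is *mobile* if it has two neighbours, both unmarked. All other levels are *frozen*. Let $Z=\prod_\alpha(z-z_\alpha)$ be the polynomial of the mobile levels. Given the frozen ones, the density (1), written in the coefficients of $Z$, is proportional to
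$$f\cdot\Delta(Z)^{\beta-1}\prod_{\text{frozen}}|Z(x_j)|^\beta.\tag{2}$$
The factor $f$ is constant on parallel affine subspaces of codimension at most $k$, which we call *slices*.

Let $\theta$ be an independent uniform variable on $[0,1]$. Cut each interval $(a,b)$ between consecutive frozen levels into *cells*, at the points where $100\log\frac{t-a}{b-t}\in\theta+\mathbb Z$. The length of a cell is between $1/200$ and $1/50$ of its distance from the frozen levels. Let $I_\alpha=(y_\alpha,y_\alpha')$ be the cell containing $z_\alpha$. Any two of these are separated by a frozen level, so comparison with an integral gives
$$\sum_{\gamma\ne\alpha}\frac{|I_\alpha||I_\gamma|}{\operatorname{dist}(I_\alpha,I_\gamma)^2}\le\frac1{20}.\tag{3}$$

The *nodes* are the frozen levels and the points $y_\alpha,y_\alpha'$. There are at most $2N$ of them. We regard functions as vectors indexed by the nodes, with Euclidean norm $\|\cdot\|$ and pointwise products. Let $D$ denote differences between consecutive nodes.

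Put $\delta_\alpha^{-1}=(z_\alpha-y_\alpha)^{-1}+(y'_\alpha-z_\alpha)^{-1}$. For $W=\sum w_\alpha/(z-z_\alpha)$, the term $\alpha$ contributes $w_\alpha/\delta_\alpha$ to $W(y'_\alpha)-W(y_\alpha)$. Schur's test and (3) bound the other terms, and give
$$\sum_\alpha(w_\alpha/\delta_\alpha)^2\le4\|DW\|^2.\tag{4}$$
Let $\mathcal S$ be the space of those $W$ for which all $\ell_a(PW)$ vanish. For $W\in\mathcal S$, the polynomial $Z(1+W)$ lies in the slice of $Z$.

**Lemma 3.** *For each integer $p\ge1$ there is an orthogonal projection $E$, of rank at most $k+2N/p+1$, such that*
$$\operatorname{dist}(v,\mathcal S)\le p\|D(W-v)\|+\|Ev\|$$
*for all vectors $v$ and all $W=\sum w_\alpha/(z-z_\alpha)$.*

*Proof.* Divide the nodes into consecutive groups of $p$. Let $\mathcal S^+$ be spanned by all the $W$ and by the vectors constant on each group. Subtracting from $v-W$ its first value in each group gives $\operatorname{dist}(v,\mathcal S^+)\le p\|D(W-v)\|$. Let $E$ project on $\mathcal S^+\ominus\mathcal S$. ∎

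The adjustment will be a projection in the affine-scaling metric of Dikin [17].

**Lemma 4.** *Let $\mathcal A$ be an affine space of vectors with direction $\mathcal A_0$, and fix a vector $w$. For $\sigma\in\mathcal A$ with no zero coordinate, let $\Pi$ be the orthogonal projection on $\mathcal A_0/\sigma$, and put*
$$U=\Pi(w/\sigma),\qquad e=w/\sigma-U,\qquad T(\sigma)=\sigma(1+U)\in\mathcal A.$$
*On the set $\|e\|\le1/10$, the map $T$ is injective and has Jacobian $\exp\big(-2\sum_j\Pi_{jj}e_j+O(\|e\|^2)\big)$.*

*Proof.* Vary $\sigma$ in the direction $\sigma h\in\mathcal A_0$. Then $\dot\Pi=-(1-\Pi)h\Pi-\Pi h(1-\Pi)$, whence $\dot T/\sigma=h-2\Pi(eh)$. This gives the Jacobian.

Suppose that $\tilde\sigma=\sigma(1+W)$ has the same image as $\sigma$. Since $T(\sigma)=w+\sigma(1-e)$, we have $W=(1+W)\tilde e-e$, and so $|W|\le2/9$. Also $e\perp W$ and $\tilde e\perp W/(1+W)$. Multiplying the equation by $W/(1+W)^2$ and summing gives
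$$\sum\big(1-e(2+W)\big)\frac{W^2}{(1+W)^2}=0.$$
Hence $W=0$. ∎

We now define a move. Take a real centre $o$ and complex regions
$$\Omega=\{r_1\le|z-o|\le r_2\},\qquad\Omega^+=\{r_1/K\le|z-o|\le Kr_2\},$$
where $r_1=0$ is allowed. Suppose that one or two of the $I_\alpha$, called *near*, lie in $\Omega$. Suppose that the others, called *far*, avoid $\Omega^+$. Factor $Z=BZ_f$ accordingly.

If $\tilde Z$ is monic with one root in each closed far cell and no others, then
$$\tilde Z/Z_f=\text{const}\cdot(1+O(1/K))\quad\text{on }\Omega.\tag{5}$$
Indeed, the oscillation of the logarithm is bounded by a constant times $\sum|I_\alpha|/r_1$ for the inner cells, and $\sum r_2|I_\alpha|/|z_\alpha-o|^2$ for the outer ones.

Let $Z_*=\prod_{\rm far}(z-y_\alpha)$. Given a real polynomial $B_1$ of lower degree than $B$, and $\tau\in\mathbb R$, put
$$w=\tau B_1Z_*1_\Omega,\qquad c=\tau\,\frac{Z_*}{Z_f}(o-r_2),\qquad U^0=\frac{cB_1}B,\qquad v=U^01_\Omega.\tag{6}$$
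Apply Lemma 4 to the slice, with $\sigma$ the vector of values of $Z$. This produces $Z'=Z(1+U)$. Call the move *admissible*, with constants $A\ge1$ and $\eta$, if $A^2\eta$ is sufficiently small and
$$\begin{gathered}\|v\|\le A,\qquad |1+v|\ge A^{-1}\text{ at frozen levels},\qquad K\ge A/\eta,\\ \operatorname{dist}(v,\mathcal S)\le\eta,\qquad |U^0|\le\eta\text{ on }\mathbb C\setminus\Omega.\end{gathered}\tag{7}$$

**Lemma 5.** *An admissible move has the following properties.*

*(i) On $\Omega$, $U-U^0=O(\eta)+\sum_{\rm near}O(\eta\delta_\alpha)/(z-z_\alpha)$.*

*(ii) $Z'=B'Z'_f$, where $Z'_f$ is monic with one root in each far cell, and $Z'_f/Z_f=1+O(\eta)$ on $\Omega$.*

*(iii) Suppose the roots of $B'$ are real, distinct and in $\Omega$. Then the ratio of the densities (2), multiplied by the Jacobian, is*
$$J=\Big(\frac{\Delta(B')}{\Delta(B)}\Big)^{\beta-1}\prod_{\rm frozen}|1+v(x_j)|^\beta\;\exp\big(\Lambda c+O(A^2\eta)\big),\tag{8}$$
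*where the real number $\Lambda$ does not depend on $\tau$.*

*Proof.* By (5), $\|w/\sigma-v\|=O(\eta)$. Thus $\|e\|$ and $\|U-v\|$ are $O(\eta)$. As $U^0$ has degree at most two, $\|D(U^0-v)\|=O(\eta)$. By (4), the residues $w_\alpha$ of $U-U^0$ satisfy $\sum(w_\alpha/\delta_\alpha)^2=O(\eta^2)$. The far terms oscillate by $O(\eta/K)$ on $\Omega$. Evaluation at a node of $\Omega$ gives (i).

At the ends of a far cell $|U|<1$, so $Z'$ still changes sign across the cell. On $|z-o|=r_2$ we have $U=O(\eta)$, and $B'/B$ has mean one on this circle. Together with (5), this gives (ii).

For (iii), note that $U$, $v$ and $e$ are linear in $\tau$. Expanding the logarithm,
$$\prod_{\rm frozen}|1+U|=\prod_{\rm frozen}|1+v|\cdot\exp\Big(\sum_{\rm frozen}(U-v)+O(A^2\eta)\Big).$$
The Jacobian has the required form by Lemma 4. It remains to treat $\Delta$. Let $z'_\alpha$ be the new roots, and $\Phi_\alpha=(1+U)(z-z_\alpha)/(z-z'_\alpha)$. Cancelling mixed factors shows that
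$$\big(\Delta(Z')/\Delta(Z)\big)^2=\prod_\alpha|\Phi_\alpha(z_\alpha)\Phi_\alpha(z'_\alpha)|.$$
By (ii), the near factors give $(\Delta(B')/\Delta(B))^2(1+O(\eta))$.

For a far cell write $U=w_\alpha/(z-z_\alpha)+V_\alpha$, and put
$$\omega_\alpha=|w_\alpha|/\delta_\alpha+\sup_{I_\alpha}\big(|V_\alpha|+|I_\alpha||V_\alpha'|\big).$$
We claim $\sum_{\rm far}\omega_\alpha^2=O(\eta^2)$. For the derivatives, use (3) on $U-U^0$ and Cauchy's estimate on $U^0$. For the values, use also $\sum_{\rm far}U(y_\alpha)^2\le\|e\|^2$.

Now $|z'_\alpha-z_\alpha|\le2|w_\alpha|$. The mean value theorem, applied to $(z-z_\alpha)(1+V_\alpha)+w_\alpha$, shows that both values of $\Phi_\alpha$ equal $1+V_\alpha(z_\alpha)+O(\omega_\alpha^2)$. Since $V_\alpha(z_\alpha)$ is linear in $\tau$, (8) follows. ∎

Fix the frozen levels, the slice, the nodes, $\Omega$, $B_1$ and $\tau$. Then $w$ is fixed. If $\mu$ is the measure (2) on the slice, injectivity gives
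$$\int J\,G(Z')\,d\mu(Z)\le\int G\,d\mu\qquad(G\ge0),\tag{9}$$
where the left side runs over the $Z$ covered by Lemma 5(iii).

We shall always require $\Omega^+$ to be *clear*. This means that, apart from the near levels, no level in $\Omega^+$ is marked, nor is the nearest level on either side of a component of $\Omega^+\cap\mathbb R$. Then the far cells avoid $\Omega^+$. Moreover, the frozen levels and the far cells can be read off from $\Omega$ and the marked spectrum after the move.

## 4. The local limit

In this section we find the conditional laws of the levels near a typical one. Choose $i$ uniformly. Record all ratios of distances between the levels $x_{i+j}$, as elements of $[0,\infty]$, and pass to a subsequence along which their joint law converges. The limit is invariant under shifts of the index.

Put $d_i=\min(g_{i-1},g_i)$, and let $\xi_j\in[-\infty,\infty]$ be the limit of $(x_{i+j}-x_i)/d_i$. We first exclude the behaviour seen in Proposition 2(c).

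**Lemma 6.** *Almost surely, for every $\delta>0$, $|\xi_n|\ge|n|^{1-\delta}$ for all large $|n|$.*

*Proof.* Fix a small $\delta$ and a large $n$. Call $x_i$ *bad* if $x_{i+n}-x_i\le n^{1-3\delta}d_i$. We show that, for large $N$, the expected number of bad levels is at most $Nn^{-\delta}$. Reflection and the Borel–Cantelli lemma along powers of two then give the result. Suppose the bound fails for arbitrarily large $N$.

*Step 1: finding annuli.* Call $x_1,x_{n+1},x_{2n+1},\dots$ *posts*, and let $o_-$ be the post preceding a post $o$. A bad level *occupies* $(o,j)$ if $o$ is the first post on its right and $o-x_i\in[2^j,2^{j+1})$. At most $2n^{1-3\delta}$ bad levels occupy one pair. So the expected number of occupied pairs is at least $Nn^{2\delta-1}/2$.

Call $(o,j)$ *blocked* if some post $o'$ has $o'-o\in[2^j,2^{j+1})$ and $o'-o\le o-o_-$. The number of blocked pairs is at most twice the sum, over such $o,o'$, of
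$$\min\Big(1,\log_2\frac{o'-o}{o'_--o}\Big).$$
For fixed $o'$, the distances $o'-o$ at least double from one eligible $o$ to the next. Their terms therefore have a bounded sum, and there are $O(N/n)$ blocked pairs.

Let $m=\lceil n^\delta\rceil$. For each post, cut the list of occupied $j$ into disjoint runs of length $10m$. Discard the runs whose range contains a blocked $j$. On average at least $N/n$ runs remain.

In each run choose one bad level for each $j$, at distances $\rho_1<\dots<\rho_{10m}$ from $o$. Put
$$r_1=\rho_{2m},\quad r_2=\rho_{8m},\quad K=2^m,\quad a=o-\rho_{6m},\quad b=o-\rho_{4m}.$$
Then $\Omega^+$ contains no post, and so contains at most $2n$ levels.

A real point $y$ lies in at most two of these regions $\Omega$. Their left halves are disjoint, as are regions with the same centre. If $y$ lay in right halves with centres $o_2<o_1$, then $y-o_1\le o_1-o_2$. This would put $o_1$ in the region $\Omega^+$ of $o_2$.

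*Step 2: admissible moves.* Take $\varepsilon=1/n$. With probability at least a constant times $n^{-2}$, the following all hold: $a$ and $b$ are marked, $o$ is not, $\Omega^+$ is clear, and $a,b$ lie in the middle $80\%$ of their cells.

Apply Lemma 3 with $p=n^{200}$. Only $O(Np^{-1/2})$ runs have $\operatorname{tr}(E1_\Omega)>p^{-1/2}$, and we discard them. On average at least a constant times $Nn^{-3}$ runs are left.

Take $B_1=z-o$ and
$$U^0=\pm tq,\qquad q(z)=\frac{\rho_{6m}(z-o)}{(z-a)(z-b)},\qquad 10\le t\le n^{10}.$$
We have $q=O(4^{-m})$ outside $\Omega$. Since $a,b$ are bad, $q=O(n)$ at the nodes. Omit those $t$ for which $|1\pm tq|<n^{-12}$ at some frozen level. They have logarithmic measure $O(n^{-11})$.

For the remaining $t$, Lemma 3 gives (7) with $A=n^{12}$ and $\eta=n^{-30}$. By Lemma 5(i) and sign changes, $B'$ has two real roots in $\Omega$. Their distances from $o$ are comparable to $t\rho_{6m}$ and $\rho_{4m}/t$.

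*Step 3: the gain.* For every real $q$,
$$\int_{10}^\infty\log|1-t^2q^2|\,t^{-3/2}dt\ge0.$$
Indeed, the integral from $0$ equals $2\pi|q|^{1/2}$, and the integrand is first negative and then positive. Restricting to the allowed $t$ lowers the integral by at most $O(n^{-4})$ when $q=O(n)$.

At least $2m-1$ frozen levels lie between $a$ and $b$, and there $|q|\ge1$. Hence $\sum_{\text{frozen in }\Omega}\log|1-t^2q(x_j)^2|$ has mean at least $2m$ for the normalized weight $t^{-3/2}$ on the allowed $t$.

The term $\Lambda c$ of (8) cancels in the geometric mean over the two signs. Jensen's inequality gives
$$\int J\,\frac{d\tau}{|\tau|}\ge n^{-C}\exp(\beta m).\tag{10}$$

*Step 4: counting preimages.* Given the marked spectrum after a move, there are at most $Nn^2$ choices for $o,r_1,r_2$. The two new roots determine $|a-o|$ and $|b-o|$ up to a factor $n^{11}$. The cells of $a$ and $b$ have relative length at least a constant times $1/n$, so there are at most $n^C$ choices for them. By Lemma 5(ii), $|\tau|$ is determined up to a bounded factor.

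Sum (9) over these choices and integrate against $d\tau/|\tau|$. The expected sum of the left side of (10) over all runs is then at most $Nn^C$. This contradicts (10) for large $n$. ∎

In particular $\sum_{j\ne0}\xi_j^{-2}<\infty$, and we can move a single level. Write $\omega=(\xi_j)_{j\ne0}$ and
$$\chi(z)=\exp(\lambda z)\prod_{j\ne0}(1-z/\xi_j)\exp(z/\xi_j).\tag{11}$$
We shall construct a random $\lambda$ such that
$$\mathbb E\int|\chi(t)|^\beta\,G(\omega;t,0)\,dt\le\mathbb E\int G(\omega;0,t)\,dt.\tag{12}$$
Here $G(\omega;x,u)\ge0$ is translation invariant and homogeneous of degree $-1$. We need only the two choices of $G$ made below. For ordinary Coulomb gases, the exact identity behind (12) was used by Ameur [18].

Condition on $x_i$ being marked, and use units in which $x_i=0$, $d_i=1$. Let $I$ be its cell and $o$ the left end of $I$. Take $r_1=0$, $r_2=L|I|$ and $B_1=-1$. Then $U^0=-t/z$ with $t=c$.

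Apply Lemma 3 to the truncation of $U^0$ at a larger radius $L'$. For bounded $t$ it gives
$$\operatorname{dist}(v,\mathcal S)\le\frac{Cp}{L'}+\|v\|\,(\operatorname{tr}E1_\Omega)^{1/2}+C\Big(\sum_{r_2/2<|x_j|<2L'}x_j^{-2}\Big)^{1/2}.$$
On the event that $\Omega$ contains at most $n$ nodes, averaging over $i$ bounds the mean of $\operatorname{tr}E1_\Omega$ by $Cn\operatorname{rank}(E)/(\varepsilon N)$.

Let $N\to\infty$, and then successively $L'\to\infty$, $p\to\infty$, $\varepsilon\to0$, $K\to\infty$, $L\to\infty$. By Lemma 6 the distance tends to zero in probability, and $\Omega^+$ is clear with probability tending to one. The random offset $\theta$ keeps $x_i$ away from the ends of $I$, so $\|v\|$ is tight.

Along a diagonal sequence the move is therefore admissible with $A^2\eta\to0$, for $t$ in compact sets avoiding $\omega$. The new level is $x'=t+o(1)$. Formula (8) becomes $J=|\chi(t)|^\beta(1+o(1))$, with the product truncated to $\Omega$ and with $\lambda$ independent of $t$. Pass to a further subsequence along which $\lambda$ converges jointly with the levels, in $[-\infty,\infty]$.

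On the right of (9), replace $\tau$ by the variable
$$u=x'-\tau(Z_*/Z'_f)(o-r_2).$$
By Lemma 5(ii), $u=o(1)$ and $|du/d\tau|=(1+o(1))|dt/d\tau|$, where $u$ is differentiated at a fixed image and $t$ at a fixed source. In particular $u\in I$. Since the cells are disjoint, summing over the source cell counts each $u$ at most once. Sum also over the marked levels and divide by $\varepsilon N$. Fatou's lemma gives (12).

Our first choice is $G=d(x)/(d(x)^2+(u-x)^2)$, where $d(x)=\operatorname{dist}(x,\omega)$. The right side of (12) equals $\pi$. Hence $\lambda$ is finite, and almost surely
$$\int|\chi(t)|^\beta\frac{d(t)}{1+t^2}\,dt<\infty.\tag{13}$$

**Lemma 7.** *Almost surely all limiting ratios $R_j$ lie in $(0,\infty)$, and $\log|\chi|$ is integrable against $dt/(1+t^2)$.*

*Proof.* If only finitely many $\xi_j$ were finite, $\chi$ would be a polynomial times an exponential, and (13) would fail. So there is no finite cluster bounded by a ratio $0$ on the left and a ratio $\infty$ on the right.

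By stationarity, each of the values $0$ and $\infty$ occurs either never or infinitely often in both directions. Thus they cannot both occur. If only $\infty$ occurs, consider the level just before such a large gap. On its scale, all levels to its left lie at bounded distance. This contradicts Lemma 6. The value $0$ is excluded symmetrically.

Let $u=\log|\chi|$. Since $\beta u_+\le|\chi|^\beta d+\log_+(1/d)$, the positive part is integrable by (13). For $1<\alpha<2$, the logarithm of the modulus of the $j$th factor of (11) has norm $C_\alpha|\xi_j|^{-\alpha}$ in $L^1(|t|^{-1-\alpha}dt)$. By Lemma 6 we may sum the Poisson formulas of the factors:
$$\frac{u(z)}{\operatorname{Im}z}=u(i)+\frac1\pi\int u(t)\Big(\frac1{|t-z|^2}-\frac1{1+t^2}\Big)dt,\qquad \operatorname{Im}z>0.\tag{14}$$
For the same reason, the increasing function
$$M(y)=\int\frac{u_-(t)}{1+t^2}\,\frac y{y+|t|}\,dt$$
is $O(y^\delta)$ for every $\delta>0$. Comparing kernels in (14) gives, locally uniformly in the upper half-plane,
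$$\frac{u(yz)}{y\operatorname{Im}z}=\frac{M(y)}\pi+O\big(1+yM'(y)\big).$$

Suppose $M(y)\to\infty$. As $\log M(y)=o(\log y)$, we have $yM'/M\to0$ along a set of logarithmic density one. Along that set $u(yz)/(yM(y))\to\operatorname{Im}z/\pi$. Differentiating in $\operatorname{Im}z$, we see that the measures $(yM(y))^{-1}\sum\delta_{\xi_j/y}$ converge vaguely to a positive multiple of Lebesgue measure. So for every $C$, both $[-y,0]$ and $[0,y]$ eventually contain more than $Cy$ points along that set.

But stationarity gives $\mathbb E[g_0/(x_n-x_{-n})]\le1/n$, by comparison with the $n$ blocks of $n$ gaps that contain $g_0$. For each large $y$ the preceding event therefore has probability $O(1/C)$. Averaging over $\log y$ shows that $M(\infty)=\infty$ has probability zero. ∎

From now on $(x_j)_{j\in\mathbb Z}$ denotes the limiting sequence, defined up to increasing affine maps. The function $t$ is not integrable against $dt/(1+t^2)$. Hence Lemma 7 determines $\lambda$ from the levels alone, and the constraints have disappeared.

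Thus $\Psi=(z-x_0)\chi$ is, up to a constant, the only real product of the form (11) with zeros $x_j$ and integrable logarithm. It does not depend on the index or on the coordinates chosen. Formula (14) shows that, for some $\varrho\ge0$,
$$s(z):=\Psi'(z)/\Psi(z)\longrightarrow-i\pi\varrho\quad\text{as }z\to\infty\text{ up any vertical line}.\tag{15}$$

**Lemma 8.** *Given the levels outside a finite block of indices, in coordinates fixed by two of them, the levels of the block have density proportional to*
$$\Delta^\beta\prod_{j\in\text{block}}|\Psi_{\rm out}(x_j)|^\beta,\qquad\Psi_{\rm out}=\Psi\Big/\prod_{j\in\text{block}}(z-x_j).\tag{16}$$

*Proof.* By the uniqueness just noted, the outside levels determine $\Psi_{\rm out}$ up to a constant. First let the block be $\{0\}$, with $x_{-1}=0$ and $x_1=1$. Our second choice of $G$ is any bounded continuous function of finitely many levels in these coordinates, with $(x,u)$ in a compact subset of $(0,1)^2$.

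Let $\nu$ be the conditional law of $x_0$ divided by $|\Psi_{\rm out}|^\beta$. Then (12) says $\nu(du)\,dx\le\nu(dx)\,du$. Exchanging $x$ and $u$ gives equality, so $\nu$ is a multiple of Lebesgue measure.

For a general block, it follows that the conditional law divided by (16) has vanishing distributional derivative in every coordinate. It is therefore constant. ∎

## 5. Comparison with a reference gas

In this section we show that the limit is unique. The uniqueness theorems of [12,13] assume an energy or variance bound, so we argue directly. The first step is a loop-equation estimate in the spirit of [19].

**Lemma 9.** *In the coordinates $x_0=0$, $x_1=1$, we have $\mathbb E|s'(iy)|^2\le Cy^{-4}$ for $y\ge1$. Also $\varrho>0$ almost surely.*

*Proof.* Put $r(x)=1/(iy-x)$ and
$$X=y^2\sum r(x_j)^2=-y^2s'(iy),\qquad Y=y^2\sum|r(x_j)|^2=-y\operatorname{Im}s(iy).$$
Then $|X|\le Y$. The function $v=y^3(r^2-(X/Y)|r|^2)$ satisfies $\sum v(x_j)=0$.

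Let $\kappa(x)=x/(1+x^2)$ and $s_0(z)=\sum(1/(z-x_j)+\kappa(x_j))$. This differs from $s$ by a real constant. The derivative of the logarithm of (16) along the velocities $v(x_j)$ is $\beta\mathcal W(v)-\frac\beta2\sum v'(x_j)$, where
$$\mathcal W(v)=\frac12\sum_{j,l}\Big(\frac{v(x_j)-v(x_l)}{x_j-x_l}+v(x_j)\kappa(x_l)+v(x_l)\kappa(x_j)\Big).$$
The quotient is read as $v'$ on the diagonal.

On the function $1/(z-x)-1/(\zeta-x)$, $\mathcal W$ takes the value $\frac12(s_0(z)^2-s_0(\zeta)^2)$. Hence $\mathcal W(r^2)=-s_0s_0'$ and $\mathcal W(|r|^2)=-\operatorname{Re}s_0\operatorname{Im}s_0/y$ at $z=iy$. It follows that $\mathcal W(v)=-iXY$.

Let $\Theta=\sum(1+x_j^2)^{-3/4}$, which is finite by Lemma 6. Let $0\le\psi\le1$ be smooth, equal to one on $[0,1]$ and zero beyond $2$. We integrate by parts along the field
$$(x_1-x_0)\,\psi(\Theta/K)\,(\bar X/Y)\,v(x_j).$$

To justify this, multiply $r^2$ and $|r|^2$ by $\psi(|x|/L)$, and adjust the coefficient $X/Y$ to keep $\sum v(x_j)=0$. On $\Theta\le2K$ the field then involves a fixed finite block and is Lipschitz. Lemma 8 applies, without boundary terms because (16) vanishes at collisions. The summands of $\mathcal W$ are bounded by $C_y(1+x_j^2)^{-3/4}(1+x_l^2)^{-3/4}$, so we may let $L\to\infty$.

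Both $y^3r^2$ and $y^3|r|^2$ have derivatives bounded by $2y^2|r|^2\le2$. After the motion of $x_0,x_1$ is taken into account, they move the normalized coordinate $x_j$ with speed at most $4|x_j|$. They therefore change $X$ and $Y$ at rate $O(Y)$, and $\Theta$ at rate $O(\Theta)$. The divergence of the field is thus $O(|X|\psi+1)$, and
$$\beta\,\mathbb E\big[|X|^2\psi\big]\le C\,\mathbb E\big[|X|\psi\big]+C.$$
Letting $K\to\infty$ gives $\mathbb E|X|^2\le C$.

By (15), $Y-\pi\varrho y$ is now bounded in $L^2$. Since $Y\to\infty$ with $y$, we conclude that $\varrho>0$. ∎

Choose the unit of length so that $\varrho=1$. The gaps then form a stationary sequence. Lemma 9 gives $\int_1^\infty|s'(iy)|y^{0.95}dy<\infty$. Using $|s'(z)|\le|\operatorname{Im}s(z)|/\operatorname{Im}z$ to move horizontally, we obtain
$$|s(a+iy)+i\pi|\le K_j(1+y)^{-0.95},\qquad y\ge0,\tag{17}$$
where $a$ is the midpoint of the $j$th gap and $(K_j)$ is finite and stationary.

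Consider the block $x_1,\dots,x_n$. Let $a,a'$ be the midpoints of $(x_{-1},x_0)$ and $(x_{n+1},x_{n+2})$. Apply the argument principle to $\Psi$ on the rectangle with vertical sides through $a,a'$ and half-height $(a'-a)^2$. On the horizontal sides, (17) and the bound on $s'$ apply. The result is
$$x_{n+1}-x_0=n+O_{\mathbb P}(n^{0.1}).\tag{18}$$
Cauchy's formula on the two full vertical lines gives, for $x_0<t<x_{n+1}$,
$$s(t)-\sum_{j=0}^{n+1}\frac1{t-x_j}=\log\frac{a'-t}{t-a}+O_{\mathbb P}\big((1+\min(t-a,a'-t))^{-0.95}\big).\tag{19}$$

Rescale $(x_0,x_{n+1})$ to $(0,n)$. Let $\nu_n$ be the probability measure on $0<y_1<\dots<y_n<n$ with density proportional to
$$\Delta(y)^\beta\prod_j\big(y_j(n-y_j)\big)^\beta\exp\big(-\beta y_j\log y_j-\beta(n-y_j)\log(n-y_j)\big).$$
By (16), (18) and (19), the conditional law of the block is proportional to $\exp(\sum V(y_j))\,\nu_n$, where
$$|V'(t)|\le K\,d(t)^{-0.9},\qquad d(t)=\min(t,n-t),$$
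and $K$ is tight as $n\to\infty$. We may therefore treat $K$ as fixed.

We finish by convexity, as in [5,8,12], using Maurey's form of the concentration argument [20]. Write $\exp(-\mathcal H)$ for the density of $\nu_n$. Every term of $\mathcal H$ is convex. Keeping the nearest-neighbour and one-body terms,
$$\mathcal H(y)+\mathcal H(y')-2\mathcal H\Big(\frac{y+y'}2\Big)\ge2\beta\sum_j\log\cosh\Big(\frac12\log\frac{g_j}{g'_j}\Big)+\frac\beta n|y-y'|^2.\tag{20}$$

Let $\varphi$ be bounded and Lipschitz in the logarithms of the ratios. Let $\bar\varphi_n$ be its average over the block, and $b_n$ a median of $\bar\varphi_n$ under $\nu_n$. For $\gamma>0$ put
$$\mathcal E=\{\bar\varphi_n\ge b_n+\gamma\},\qquad \mathcal B=\{\bar\varphi_n\le b_n\}.$$
For $y\in\mathcal E$ and $y'\in\mathcal B$, the first term on the right of (20) is at least $c_\gamma n$, with $c_\gamma>0$.

Put $h=n^{3/4}$. Extend $V$ by constants from $[h,n-h]$, subtract $10Kh^{0.1}\min(1,(2-d/h)_+)$, and call the result $V_1$. Then
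$$0\le V-V_1\le20Kh^{0.1}1_{d<2h},\qquad|V_1'|\le11Kh^{-0.9}.$$
Thus $F=\sum V_1(y_j)$ has Lipschitz constant $O(n^{-0.175})$, and
$$F(y)-F(y')\le\tfrac\beta n|y-y'|^2+o(n).$$

The Prékopa–Leindler inequality states that $\int f_1\int f_2\le(\int f_3)^2$ for nonnegative measurable functions with $f_1(y)f_2(y')\le f_3(\frac{y+y'}2)^2$. With (20) it yields
$$\int_{\mathcal E}\exp(F)\,d\nu_n\int_{\mathcal B}\exp(-F)\,d\nu_n\le\exp(-c_\gamma n+o(n)).$$
By the Cauchy–Schwarz inequality, $\int\exp(F)\,d\nu_n\int_{\mathcal B}\exp(-F)\,d\nu_n\ge1/4$. So $\mathcal E$ has probability at most $\exp(-c_\gamma n+o(n))$ for the normalized measure $\exp(F)\nu_n$.

By (18) and stationarity, with probability tending to one at most $6h$ levels have $d<2h$. On that event $\sum(V-V_1)(y_j)=O(h^{1.1})=o(n)$, while $V\ge V_1$ everywhere. Hence the probability of $\mathcal E$ in the limiting sequence tends to zero. Lower deviations are treated in the same way, so $\bar\varphi_n-b_n\to0$ in probability.

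The numbers $b_n$ depend only on $\beta$ and $\varphi$. By stationarity $b_n\to\mathbb E\varphi$. Every subsequential limit therefore has the same law $Q_\beta$, and under this law $\bar\varphi_n\to Q_\beta(\varphi)$ in $L^1$.

Finally, the average in Theorem 1 differs by $O(n/N)$ from the mean of the block averages. Letting $N\to\infty$ and then $n\to\infty$ proves the theorem for Lipschitz $\varphi$. The ratios are tight in $(0,\infty)$ by Lemma 7, so it extends to all bounded continuous $\varphi$. ∎

## 6. Conclusion

For levels on the whole real line, no choice of entropy changes the limiting spacing ratios if the constraints depend on $o(N)$ linear functionals of the characteristic polynomial. On the scale of the spacing, such constraints can exert only a constant force on a typical level. Since that level can jump arbitrarily far in either direction, the force is fixed by the other levels.

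This is consistent with the generalized surmise of [4]. For a weight $f(\operatorname{Tr}H^2)$, the matrix $H/\sqrt{\operatorname{Tr}H^2}$ has the same law as in the Gaussian ensemble. The deformation of the surmise therefore comes from fluctuations of the overall scale, which ratios do not see.

The theorem concerns spectral averages. It gives no rate of convergence and says nothing about a prescribed energy. Within the class (1), a change in the averaged local statistics requires a number of constraints proportional to $N$.

## References

1. R. Balian, Nuovo Cimento B 57 (1968) 183.
2. F. Toscano, R. O. Vallejos, C. Tsallis, arXiv:cond-mat/0402215.
3. A. C. Bertuola, O. Bohigas, M. P. Pato, arXiv:math-ph/0411033.
4. A. Y. Abul-Magd, *Nonextensive random-matrix theory based on Kaniadakis entropy*, arXiv:cond-mat/0609473.
5. P. Bourgade, L. Erdős, H.-T. Yau, arXiv:1104.2272 and arXiv:1201.2283.
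6. M. Shcherbina, J. Math. Phys. 55 (2014) 043504.
7. T. Leblé, S. Serfaty, Invent. Math. 210 (2017) 645.
8. M. Erbar, M. Huesmann, T. Leblé, Comm. Pure Appl. Math. 74 (2021) 615.
9. F. Götze, M. Gordin, Comm. Math. Phys. 281 (2008) 203.
10. G. Akemann, G. Vernizzi, arXiv:hep-th/0002148.
11. D. Dereudre, A. Hardy, T. Leblé, M. Maïda, Comm. Pure Appl. Math. 74 (2021) 172.
12. T. Assiotis, arXiv:2609.06832.
13. S. Chabredier, T. Leblé, arXiv:2611.19271.
14. P. Bourgade, J. Huang, arXiv:2607.07617.
15. C. Riener, R. Schabert, arXiv:2203.08727.
16. V. Oganesyan, D. A. Huse, Phys. Rev. B 75 (2007) 155111.
17. I. I. Dikin, Soviet Math. Dokl. 8 (1967) 674.
18. Y. Ameur, Comm. Math. Phys. 359 (2018) 1079.
19. P. Bourgade, K. Mody, M. Pain, Comm. Math. Phys. 390 (2022) 1017.
20. B. Maurey, Geom. Funct. Anal. 1 (1991) 188.
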